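\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tg}{\widetilde g}

\begin{document}
\title{A Short Proof of Optimality for Alternating Control-Variate and Likelihood-Ratio Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Henderson and Pasupathy choose control-variate coefficients and an importance-sampling law together, by minimizing the second moment of the estimator plus a Kullback--Leibler penalty. Their main theorem says that this infinite-dimensional problem has exactly one solution, which is also the only fixed point of alternating minimization. We give an elementary proof under the same hypotheses. The intermediate value theorem produces the best sampling law for each coefficient vector. Completing a square around that law gives one identity, from which existence, optimality and uniqueness all follow. No weak compactness, weak lower semicontinuity or multiplier rule is needed. The identity also leads to a direct proof of their convergence theorem for mirror descent.
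\end{abstract}
\par\smallskip
\noindent\textbf{Abbreviations:} CV, control variates; LR, likelihood ratio; AU-CVLR, alternating CV and LR updates; KL, Kullback--Leibler.

\section{Introduction}\label{sec:intro}

Suppose that a simulation is run to estimate $\theta=\E[Y_0]$, where $Y_0$ is the simulation output and $\E$ denotes expectation under the native law $P_0$. Suppose also that a vector $g=(g_1,\dots,g_d)^\top$ of controls has known mean $\gamma$. For $\beta\in\R^d$ write
\[
\tg:=g-\gamma,\qquad R_\beta:=Y_0-\beta^\top\tg .
\]
By a \emph{density} we mean a measurable function $r>0$ with $\E[r]=1$, and we identify functions that agree $P_0$-almost surely. Densities correspond, through $r=dQ/dP_0$, to the sampling laws $Q$ that are equivalent to $P_0$. Under $Q$, the estimator $R_\beta/r$ has mean $\theta$ and second moment $\E[R_\beta^2/r]$. \citet{HP26} select $\beta$ and $r$ by minimizing
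\begin{equation}\label{eq:master}
\Phi(\beta,r):=\E\!\left[\frac{R_\beta^2}{r}\right]+\lambda\,\E[r\log r],
\tag{VR-master}
\end{equation}
in which the last term is $\lambda D_{\rm KL}(Q\|P_0)$. Their Theorem~1 states that for $\lambda>0$ there is a unique minimizer, and that it is the only pair that cannot be improved by changing $\beta$ alone or $r$ alone.

The idea of our proof is visible in a stylized case. Let $\lambda=0$, fix a $\beta$ for which $R_\beta$ never vanishes, and put $m=\E|R_\beta|$. Every density $r$ satisfies
\[
\E\!\left[\frac{R_\beta^2}{r}\right]=m^2+\E\!\left[\frac{(|R_\beta|-mr)^2}{r}\right],
\]
so $r=|R_\beta|/m$ is the unique optimum. One writes down a candidate and completes a square, and the question of compactness never arises. We show that this also works when $\lambda>0$ and $\beta$ is free.

This note does two things.
\begin{enumerate}
\item It proves Theorem~1 of \citet{HP26} in full from a single identity. The only compactness used is that of closed bounded subsets of $\R^d$.
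\item It derives their Theorem~2, on the convergence of mirror descent, by the same calculation, for an arbitrary starting density and without their continuity assumption.
\end{enumerate}

Section~\ref{sec:lit} describes the earlier proof and the sources of our tools. Section~\ref{sec:main} contains the whole proof of the main theorem. Section~\ref{sec:md} treats the algorithm.

\section{Literature}\label{sec:lit}

The only earlier proof of the main theorem that we know is that of \citet{HP26}. It builds on joint convexity of the objective, which \citet{HO14} had established for finite mixtures without a penalty. For existence, it shows that a minimizing sequence is uniformly integrable, extracts a weak limit in $L^1$ (the Dunford--Pettis theorem), and appeals to weak lower semicontinuity of two integral functionals. A mass-transfer argument then shows that the limit is positive. Optimality of fixed points comes from a Lagrange multiplier for the problem over densities, together with sufficiency of the first-order conditions. Uniqueness comes from strict convexity and a Hessian calculation.

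Our proof omits all of these steps. It keeps three ingredients from theirs: a Cauchy--Schwarz bound on $\beta$, the normal equations, and their stationarity equation~(24). They derive that equation as a necessary condition on a minimizer, whereas we begin by solving it.

The tools are classical. The density in the stylized case goes back to \citet{KM53}. Certifying an entropy minimizer through an exact decomposition of the objective is familiar from the Gibbs variational principle and the Pythagorean identity of \citet{Csi75}; see \citet{Dym26} for a recent account organized around one such identity. A similar pointwise equation of Lambert type is solved by \citet{Nie13} to compute Jeffreys centroids.

Section~\ref{sec:md}, like the corresponding proof in \citet{HP26}, follows the standard analysis of mirror descent under relative smoothness \citep{BBT17,LFN18}. The geometric rate found there is of the kind proved by \citet{LFN18} and, for measures, by \citet{AKL22}. Comparison with approximate minimizers, when the minimizer has infinite divergence from the starting point, is used by \citet{Chi21}.

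\section{The Master Problem and Alternating Updates}\label{sec:main}

The AU-CVLR scheme minimizes over $\beta$ and over $r$ in turn. A pair $(b,s)$ is thus a \emph{fixed point} if
\begin{align}
b&\in\operatorname*{arg\,min}_{\beta\in\R^d}\ \E[R_\beta^2/s], \tag{CV-side}\label{eq:cv}\\
s&\in\operatorname*{arg\,min}_{\text{densities }r}\ \Phi(b,r). \tag{LR-side}\label{eq:lr}
\end{align}
Throughout, we make the three assumptions of \citet[Theorem~1]{HP26}:
\begin{enumerate}
\item[(H1)] $\lambda>0$;
\item[(H2)] $Y_0,g_1,\dots,g_d\in L^2(P_0)$;
\item[(H3)] $\beta^\top\tg=0$ almost surely only when $\beta=0$.
\end{enumerate}
For densities $r$ and $s$, let $D(r\|s):=\E[r\log(r/s)]$ be the KL divergence. Pointwise, $r\log(r/s)\ge r-s$, with equality only where $r=s$. Hence $D(r\|s)$ is well defined in $[0,\infty]$, and it vanishes only if $r=s$.

\subsection{Completing the Square}

We first construct a candidate density for each coefficient vector.

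\begin{lemma}\label{lem:candidate}
For each $b\in\R^d$ there are a constant $c_b>0$ and a density $r_b\ge c_b$ such that
\begin{equation}\label{eq:balance}
(R_b/r_b)^2=\lambda\log(r_b/c_b).
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi:[0,\infty)\to[1,\infty)$ be the continuous inverse of the increasing function $u\mapsto\lambda u^2\log u$, $u\ge1$. For $c>0$, the function $s_c:=c\,\varphi(R_b^2/c^2)$ satisfies $s_c\ge c$ and $(R_b/s_c)^2=\lambda\log(s_c/c)$. It remains to choose $c$ so that $\E[s_c]=1$.

Let $M>1$. Wherever $s_c>Mc$ we have $(R_b/s_c)^2>\lambda\log M$, so everywhere
\[
s_c\le Mc+\frac{|R_b|}{\sqrt{\lambda\log M}} .
\]
By dominated convergence, $\E[s_c]$ is finite and continuous in $c$. Taking $M$ large and then $c$ small gives $\E[s_c]<1$, while $\E[s_1]\ge1$. The intermediate value theorem supplies $c$.
\end{proof}

Put $T_b:=R_b/r_b$. Since $r_b\ge c_b$, we have $T_b\in L^2(P_0)$, and so
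\[
\ell_b(\beta):=2\,\E[T_bR_\beta]+\lambda\log c_b
\]
is a finite affine function of $\beta$.

\begin{lemma}\label{lem:identity}
For all $b,\beta\in\R^d$ and every density $r$,
\begin{equation}\label{eq:identity}
\Phi(\beta,r)=\ell_b(\beta)+\E\!\left[\frac{(R_\beta-T_b\,r)^2}{r}\right]+\lambda D(r\|r_b).
\end{equation}
\end{lemma}

\begin{proof}
Expanding the square gives the first line below, and \eqref{eq:balance} gives the second:
\begin{align*}
R_\beta^2/r&=2T_bR_\beta+(R_\beta-T_b\,r)^2/r-T_b^2\,r,\\
\lambda r\log r&=\lambda r\log c_b+\lambda r\log(r/r_b)+T_b^2\,r .
\end{align*}
Add the lines. The terms $T_b^2r$ cancel, and each remaining term is bounded below by an integrable function. We may therefore take expectations term by term, allowing the value $+\infty$.
\end{proof}

\subsection{Existence and Optimality}

\begin{theorem}[{\citealp[Theorem~1]{HP26}}]\label{thm:main}
Under (H1)--(H3), the objective \eqref{eq:master} has exactly one minimizer $(\beta^\star,r^\star)$ among all $\beta\in\R^d$ and all densities $r$. A pair is a fixed point of AU-CVLR if and only if it is this minimizer.
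\end{theorem}

\begin{proof}
Take $b=\beta$ in \eqref{eq:identity}. The last two terms vanish at $r=r_\beta$, and their sum is positive for every other $r$. So $r_\beta$ is the unique minimizer of $\Phi(\beta,\cdot)$, and the minimum is $V(\beta):=\ell_\beta(\beta)$. For general $b$, \eqref{eq:identity} gives $V(\beta)\ge\ell_b(\beta)$. Thus $V=\max_b\ell_b$.

\emph{Existence.} As a maximum of affine functions, $V$ has closed sublevel sets. These sets are also bounded. Indeed, by Cauchy--Schwarz,
\[
\sqrt{V(\beta)}\ \ge\ \sqrt{\E[R_\beta^2/r_\beta]}\ \ge\ \E|R_\beta|\ \ge\ \E|\beta^\top\tg|-\E|Y_0|,
\]
and $\beta\mapsto\E|\beta^\top\tg|$ is a norm on $\R^d$ by (H3). Hence $V$ attains its minimum at some $\beta^\star$, and $(\beta^\star,r_{\beta^\star})$ minimizes $\Phi$. Any minimizer of $\Phi$ has finite objective value and is optimal in each variable separately, so it is a fixed point.

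\emph{Optimality and uniqueness.} Let $(b,s)$ be any fixed point. By \eqref{eq:lr}, $s=r_b\ge c_b$, so $\beta\mapsto\E[R_\beta^2/s]$ is a quadratic polynomial with finite coefficients. By \eqref{eq:cv}, its gradient at $b$, namely $-2\E[T_b\,\tg]$, is zero. This vector is also the slope of $\ell_b$. Hence $\ell_b$ is the constant $\ell_b(b)=\Phi(b,s)$, and \eqref{eq:identity} becomes
\begin{equation}\label{eq:gap}
\Phi(\beta,r)-\Phi(b,s)=\E\!\left[r\left(\frac{R_\beta}{r}-\frac{R_b}{s}\right)^{2}\right]+\lambda D(r\|s).
\end{equation}
The right side is nonnegative. If it is zero, then $r=s$, hence $R_\beta=R_b$, and hence $\beta=b$ by (H3). So $(b,s)$ is the unique minimizer of $\Phi$.
\end{proof}

\begin{remark}[The optimal likelihood ratio is bounded]
Multiplying \eqref{eq:balance} at $b=\beta^\star$ by $r^\star$ and taking expectations gives $-\lambda\log c_{\beta^\star}\le\E[R_{\beta^\star}^2/r^\star]\le\Phi(0,1)=\E[Y_0^2]$. The optimal law $Q^\star$ therefore satisfies $dP_0/dQ^\star\le\exp(\E[Y_0^2]/\lambda)$. In particular, it is a defensive mixture in the sense of \citet{Hes95}.
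\end{remark}

\section{The Mirror-Descent Algorithm}\label{sec:md}

For implementation, \citet{HP26} replace the LR-side minimization by a mirror-descent step. Starting from a density $S_0$, their algorithm lets $\beta_{k+1}$ minimize $\E[R_\beta^2/S_k]$ and sets
\begin{equation}\label{eq:update}
W_k:=\frac{R_{\beta_{k+1}}}{S_k},\qquad
S_{k+1}:=Z_k^{-1}\bigl(S_k\,e^{\alpha_kW_k^2}\bigr)^{1/(1+\alpha_k\lambda)},
\end{equation}
where $\alpha_k$ is a stepsize and $Z_k$ is the normalizing constant. Thus $W_k$ is the current estimator. Write $F_k:=\E[W_k^2S_k]$ for its second moment and $\Phi_k:=\Phi(\beta_{k+1},S_k)$ for the objective value.

As in that paper, the recursion is taken to be well defined: $F_k$, $Z_k$ and the matrix $\Sigma_k:=\E[\tg\tg^\top/S_k]$ are finite. (The stipulation on $\Sigma_k$ is made after their equation~(10).) Let $\Phi^\star:=\Phi(\beta^\star,r^\star)$ and $T^\star:=R_{\beta^\star}/r^\star$.

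\begin{theorem}[{cf.\ \citealp[Theorem~2]{HP26}}]\label{thm:md}
Assume (H1)--(H3). Suppose that for all $k\ge0$ we have $0<\underline\alpha\le\alpha_k\le1/L$ and
\begin{equation}\label{eq:smooth}
F_{k+1}\le F_k-\E[W_k^2(S_{k+1}-S_k)]+L\,D(S_{k+1}\|S_k),
\end{equation}
where the expectation is finite. Then
\[
\Phi_k\to\Phi^\star,\qquad D(S_k\|r^\star)\to0,\qquad \E|S_k-r^\star|\to0,\qquad \beta_k\to\beta^\star,
\]
and $W_k\to T^\star$ in $P_0$-probability. The pair $(\beta^\star,r^\star)$ is the only fixed point of the algorithm.
\end{theorem}

The stepsize condition is their assumption (A4), and \eqref{eq:smooth} is their assumption (A3) applied to consecutive iterates. Their (A1) follows from Theorem~\ref{thm:main}, and their continuity assumption (A2) is not used.

\begin{proof}
\emph{One step.} Put $\nu_k:=(\lambda+\alpha_k^{-1})\log Z_k$. Taking logarithms in \eqref{eq:update} shows that every density $r$ satisfies
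\begin{equation}\label{eq:log}
\lambda r\log r+\alpha_k^{-1}r\log\frac{r}{S_k}
=(W_k^2-\nu_k)\,r+(\lambda+\alpha_k^{-1})\,r\log\frac{r}{S_{k+1}} .
\end{equation}
At $r=S_{k+1}$ the right side has finite expectation. Taking expectations there, adding \eqref{eq:smooth} and using $L\le\alpha_k^{-1}$ gives $\Phi_{k+1}\le2F_k-\nu_k$.

For general $r$, add the inequality $R_\beta^2/r\ge2W_kR_\beta-W_k^2r$ to \eqref{eq:log} and take expectations. The normal equations $\E[W_k\tg]=0$ give $\E[W_kR_\beta]=F_k$ for every $\beta$. Together with the bound on $\Phi_{k+1}$, this yields
\begin{equation}\label{eq:step}
\Phi(\beta,r)+\alpha_k^{-1}D(r\|S_k)\ \ge\ \Phi_{k+1}+(\lambda+\alpha_k^{-1})\,D(r\|S_{k+1}).
\end{equation}

\emph{Objective values.} With $(\beta,r)=(\beta_{k+1},S_k)$, \eqref{eq:step} shows that $\Phi_k$ decreases to a finite limit $\Phi_\infty\ge\Phi^\star$. Moreover, $\Phi_\infty\le\Phi(\beta^\star,r)$ whenever $D(r\|S_0)<\infty$. Otherwise \eqref{eq:step} would make the nonnegative quantity $D(r\|S_k)$ fall by at least $\underline\alpha\{\Phi_\infty-\Phi(\beta^\star,r)\}>0$ at every step.

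Apply this to $r=U_n/\E[U_n]$, where $U_n:=\min(r^\star,nS_0)$ and $n\ge1$, noting that $r/S_0$ is bounded. We have $U_n\uparrow r^\star$, with the integrable bounds
\[
R_{\beta^\star}^2/U_n\le R_{\beta^\star}^2/r^\star+R_{\beta^\star}^2/S_0,
\qquad |U_n\log U_n|\le1+|r^\star\log r^\star| .
\]
So $\Phi(\beta^\star,U_n/\E[U_n])\to\Phi^\star$ by dominated convergence, and $\Phi_\infty=\Phi^\star$.

\emph{Iterates.} By \eqref{eq:gap},
\[
\E[S_k(W_k-T^\star)^2]+\lambda D(S_k\|r^\star)=\Phi_k-\Phi^\star\to0 .
\]
Pinsker's inequality, $(\E|S_k-r^\star|)^2\le2D(S_k\|r^\star)$, gives $S_k\to r^\star$ in $L^1$. Since $r^\star>0$, the first term then gives $W_k\to T^\star$ in probability. Also $V(\beta_{k+1})\le\Phi_k\to\min V$. As $V$ has compact sublevel sets and the single minimizer $\beta^\star$, it follows that $\beta_k\to\beta^\star$.

\emph{Fixed points.} The update \eqref{eq:update} leaves $S_k$ unchanged exactly when $W_k^2-\lambda\log S_k$ is constant, that is, when $S_k$ solves \eqref{eq:balance} for $b=\beta_{k+1}$ and some positive constant. Any such solution is bounded below by that constant, so Lemma~\ref{lem:identity} applies and identifies it as the unique minimizer of $\Phi(b,\cdot)$. The algorithm therefore has the same fixed points as AU-CVLR, and Theorem~\ref{thm:main} completes the proof.
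\end{proof}

\begin{remark}[The native starting law]
If $D(r^\star\|S_0)<\infty$, as always holds for $S_0=1$, the truncation is unnecessary. Taking $(\beta,r)=(\beta^\star,r^\star)$ in \eqref{eq:step} shows that $D(r^\star\|S_k)$ contracts by the factor $(1+\underline\alpha\lambda)^{-1}$ at each step, and that
\[
\Phi_{k+1}-\Phi^\star\le\underline\alpha^{-1}(1+\underline\alpha\lambda)^{-k}D(r^\star\|S_0).
\]
\end{remark}

\end{document}
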